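# A short proof for Fill's algorithm with sandwiching in discrete repulsive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Møller and Schladitz combined Fill's rejection sampler with sandwiching to simulate discrete repulsive distributions on finitely many sites which give positive mass to the zero configuration. They showed that the algorithm terminates almost surely and that its output is exact and independent of the number of loops, and they found the acceptance probability. We prove all of this by one induction over single-site updates. The proof uses neither a stationary comparison process, nor a distribution on paths, nor a convergence theorem for Markov chains. The same induction covers their algorithm for two coding sets and Fill's algorithm for finite monotone chains.

**Keywords:** EXACT SIMULATION, FILL'S ALGORITHM, INTERRUPTIBILITY, GIBBS SAMPLER, REPULSIVE MARKOV RANDOM FIELDS, SANDWICHING

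## 1 Introduction

Fill's (1998) algorithm is an alternative to the coupling from the past of Propp and Wilson (1996), with the advantage that abandoning a long run does not bias the sample. It was designed for finite monotone chains. Thönnes (1999) adapted it to certain attractive point processes. Møller and Schladitz (1998), henceforth MS, adapted it to discrete repulsive models by means of the upper and lower processes of Kendall (1998), Häggström and Nelander (1998) and Møller (1999).

The main result of MS is their Proposition 3, on general repulsive systems. Its proof sums over the paths of three coupled processes. Termination is then obtained from a dominating chain and the ergodicity of the Gibbs sampler.

The simplest earlier argument known to us is that of Murdoch and Rosenthal (1998) and Fill *et al.* (2000); see also Casella *et al.* (2001). It rests on the observation that the initial state of a stationary chain is independent of the random numbers which decide whether all trajectories coalesce. To apply it to the algorithm of MS one must

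1. identify the time reversal of a Gibbs sweep and the conditional law of its random numbers;
2. construct the stationary process, and show that one loop of the algorithm has the law of this process conditioned on its final state;
3. show that acceptance forces all trajectories to coalesce;
4. prove termination.

In the proof below, the first two steps are replaced by a ratio of two interval lengths, and the third by an inequality for a single update. The fourth follows from a lower bound on the acceptance probability which does not depend on the length of the run. The device is to allow arbitrary upper and lower bounds in the statement, so that it can be proved one update at a time.

The result is due to MS, and the underlying reason for exactness is the one found by Fill (1998) and Fill *et al.* (2000). What we contribute is the shorter proof. Inductions which keep a distribution proportional to the target on a set are familiar from strong stationary duality (Diaconis and Fill, 1990) and the randomness recycler (Fill and Huber, 2000). The balance between an update and a random number which undoes it also appears in Neal (2012).

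Section 2 contains the complete proof for general repulsive systems. Sections 3 and 4 give the changes needed for Propositions 2 and 1 of MS, and Section 5 comments on the scope of the argument.

## 2 General repulsive systems

Let $I=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. The target $\pi$ is a distribution with support $\Omega\subseteq\mathbb N^I$, possibly infinite, and $\hat0=(0,\dots,0)\in\Omega$. Vectors are ordered coordinatewise. For $x\in\Omega$, let $F_i(\cdot\,|x_{-i})$ be the conditional distribution function of coordinate $i$ given the others, and put

$$F_i^-(v|x_{-i})=\min\{s:F_i(s|x_{-i})\ge v\},\qquad 0<v<1.$$

We assume that $\pi$ is *repulsive*, that is, $F_i^-(v|x_{-i})$ is decreasing (in the weak sense) in $x_{-i}$.

The upper and lower bounds need not belong to $\Omega$. For $y\in(\mathbb N\cup\{\infty\})^I$ we therefore set

$$f_i(v,y)=\min\{F_i^-(v|x_{-i}):x\in\Omega,\ x_{-i}\le y_{-i}\}.$$

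For finite $y$ this is the extension of Häggström and Nelander (1998) used by MS. It is decreasing in $y$, does not involve $y_i$, and equals $F_i^-(v|y_{-i})$ for $y\in\Omega$. For $x\in\Omega$ let

$$J_i(x)=\{v\in(0,1):f_i(v,x)=x_i\}.$$

This interval has end points $F_i(x_i-1|x_{-i})$ and $F_i(x_i|x_{-i})$, so its length is $|J_i(x)|=\pi(x_i|x_{-i})$.

The following is Algorithm 3 of MS, with time counted in single-site updates. Remark 1 gives the translation.

**Algorithm 1.**

0. Fix a number of sweeps $N\ge1$.

1. Let $m=nN$, and let $i_1,\dots,i_m$ be the list $1,\dots,n$ repeated $N$ times. Put $X_0=\hat0$. For $k=1,\dots,m$, with $i=i_k$, draw a *mark* $V_k$ uniformly from $J_i(X_{k-1})$. Independently of the mark, obtain $X_k$ from $X_{k-1}$ by resampling coordinate $i$ from its conditional distribution.

2. Put $l=\hat0$ and $u=(\infty,\dots,\infty)$. For $k=m,\dots,1$, with $i=i_k$ and $v=V_k$, perform *backwards update* $k$:
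$$u_i\leftarrow f_i(v,l),\qquad l_i\leftarrow\begin{cases}f_i(v,u)&\text{if }k\le m-n,\\ 0&\text{otherwise.}\end{cases}$$

3. If $u=\hat0$, return $Z=X_m$. Otherwise replace $N$ by $2N$ and go to step 1, using fresh random numbers.

Let $T$ be the number of loops performed. Let $\gamma_N$ be the probability that step 2 ends with $u=\hat0$ when the marks are replaced by independent uniform variables on $(0,1)$. Put $\delta=\prod_{i\in I}F_i(0|\hat0_{-i})$, which is positive since $\pi(\hat0)>0$.

**Proposition 1.** *Let $\pi$ be repulsive with $\pi(\hat0)>0$. A loop of Algorithm 1 with $N$ sweeps accepts with probability*

$$p_N=\gamma_N/\pi(\hat0)\ \ge\ \delta/\pi(\hat0).$$

*Moreover, $T<\infty$ almost surely, $Z$ has distribution $\pi$, and $T$ and $Z$ are independent.*

PROOF: Call a pair $b=(l,u)$ a *box*, and write $z\in b$ if $l\le z\le u$. Let $\psi_k(v,b)$ be the box which backwards update $k$ produces from $b$ and $v$. Let $C_k(b)$ be the event that updates $k,\dots,1$, started from $b$ and using $V_k,\dots,V_1$, end with $u=\hat0$. Let $c_k(b)$ be the probability of this outcome when independent uniform variables are used instead. We show by induction on $k$ that

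$$P(X_k=z,\ C_k(b))=\frac{\pi(z)}{\pi(\hat0)}\,c_k(b)\qquad\text{for all boxes }b\text{ and all }z\in\Omega\text{ with }z\in b.\tag{1}$$

For $k=0$ both sides vanish if $u\ne\hat0$. If $u=\hat0$, then $z=\hat0$ and both sides equal $1$.

For $k\ge1$, put $i=i_k$ and let $x$ range over the states in $\Omega$ which agree with $z$ outside $i$. Their intervals $J_i(x)$ partition $(0,1)$. If $v\in J_i(x)$, then $x_i=f_i(v,z)$, which lies between $f_i(v,u)$ and $f_i(v,l)$. Hence

$$x\in\psi_k(v,b)\qquad\text{for }v\in J_i(x).\tag{2}$$

Given $X_{k-1}=x$ and the earlier marks, the probability that $X_k=z$ and $V_k\in dv$ is

$$|J_i(z)|\,\frac{dv}{|J_i(x)|}=\frac{\pi(z)}{\pi(x)}\,dv,\qquad v\in J_i(x).$$

The events $C_{k-1}(\cdot)$ depend on the earlier marks only, and (2) allows us to use the induction hypothesis. Therefore

$$\begin{aligned}
P(X_k=z,\ C_k(b))&=\sum_x\int_{J_i(x)}\frac{\pi(z)}{\pi(x)}\,P\big(X_{k-1}=x,\ C_{k-1}(\psi_k(v,b))\big)\,dv\\
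&=\frac{\pi(z)}{\pi(\hat0)}\int_0^1c_{k-1}(\psi_k(v,b))\,dv=\frac{\pi(z)}{\pi(\hat0)}\,c_k(b),
\end{aligned}\tag{3}$$

which proves (1).

The initial box of step 2 contains every state. So (1) with $k=m$ says that a loop accepts and returns $z$ with probability $\pi(z)\gamma_N/\pi(\hat0)$. Summing over $z$ gives the formula for $p_N$.

If $v\le F_i(0|\hat0_{-i})$, then $f_i(v,l)\le f_i(v,\hat0)=0$ for every $l$. When this holds in each of the last $n$ backwards updates, step 2 ends with $u=\hat0$. Thus $\gamma_N\ge\delta$.

Finally, the loops are independent. If the $j$th uses $N_j$ sweeps, then

$$P(T=j,\ Z=z)=\pi(z)\,p_{N_j}\prod_{h<j}(1-p_{N_h}),\qquad P(T>j)\le\big(1-\delta/\pi(\hat0)\big)^j,\tag{4}$$

and the remaining assertions follow. $\square$

**Remark 1.** In the notation of MS, the state after $t$ sweeps is our $X_{tn}$, and coordinate $i$ of $\widetilde R_t$ is $V_{(N-t)n+i}$. The marks do not affect the forwards run, so they may equally be drawn after it. The first $n$ backwards updates produce their pair $(\hat0,\widetilde\phi_0(\widetilde R_1))$, and each further group of $n$ is one application of their map $\widetilde\phi$. The updates preserve $l\le u$, so $u=\hat0$ implies $l=\hat0$. With $\widetilde P_0$ and $\widetilde P_2$ denoting the transition probabilities of these two maps under uniform input,

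$$p_N=\frac1{\pi(\hat0)}\sum_u\widetilde P_0(\hat0,u)\,\widetilde P_2^{N-1}\big((\hat0,u),(\hat0,\hat0)\big).$$

This is formula (22) of MS, so Proposition 1 contains their Proposition 3.

We have corrected one misprint. For a forwards sweep from $x'$ to $x$, formula (16) of MS conditions the mark at site $i$ on $(x'_{<i},x_{>i})$. Their definitions (5) and (12), on which their proof relies, require $(x_{<i},x'_{>i})$, as in step 1. The printed version can give an empty interval, for example in the hard-core model on two adjacent sites with $x'=(1,0)$ and $x=(0,1)$.

**Remark 2.** The proof does not use the irreducibility assumed by MS. By (4), the doubling can be replaced by any deterministic sequence of positive integers $N_j$; compare Remark 3 of MS.

**Remark 3.** In the course of their proof MS also obtain $p_N\to1$. We did not need this, but it is easily recovered. Every forwards sweep ends in $\hat0$ with conditional probability at least $\delta$. If two successive sweeps do so, then the marks of the second lie in the intervals $J_i(\hat0)$, and the corresponding backwards updates give $l=u=\hat0$. From there on $l=u$ retraces the forwards run, and the loop accepts. Hence $1-p_N\le(1-\delta^2)^{\lfloor N/2\rfloor}$.

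## 3 Repulsive models with two coding sets

Suppose in addition that $I$ is the disjoint union of $A$ and $B$, and that the coordinates in either set are conditionally independent given those in the other. Let $\Omega_A$ and $\Omega_B$ be the projections of $\Omega$, and let $F_A^-(v|x_B)$ and $F_B^-(v|x_A)$ be the vectors of pseudo-inverses. As in Section 3 of MS, repulsion says that these are decreasing in $x_B\in\Omega_B$ and $x_A\in\Omega_A$, respectively. Write $\pi(0_B)$ for the probability that all coordinates in $B$ vanish.

With time counted in block updates, Algorithm 2 of MS reads as follows.

**Algorithm 2.**

0. Fix $N\ge1$.

1. Let $m=2N-1$, and draw $X_0$ from $\pi$ conditioned on $x_B=0_B$. For $k=1,\dots,m$, obtain $X_k$ by resampling block $B$ if $k$ is odd and block $A$ if $k$ is even. Independently draw $V_k$ uniformly from the product of the intervals $J_i(X_{k-1})$ over the sites of that block.

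2. Put $y_A=0_A$. For $k=m,\dots,1$, set $y_B\leftarrow F_B^-(V_k|y_A)$ if $k$ is odd and $y_A\leftarrow F_A^-(V_k|y_B)$ if $k$ is even.

3. If $y_B=0_B$, return $Z=X_m$. Otherwise replace $N$ by $2N$ and go to step 1, using fresh random numbers.

Let $\widetilde P^N(0_A,0_B)$ be the probability that step 2 ends with $y_B=0_B$ when it is run with independent uniform vectors.

**Proposition 2.** *Let $\pi$ be repulsive with two coding sets and $\pi(\hat0)>0$. A loop of Algorithm 2 accepts with probability $\widetilde P^N(0_A,0_B)/\pi(0_B)$. Moreover, $T<\infty$ almost surely, $Z\sim\pi$, and $T$ and $Z$ are independent.*

PROOF: At odd $k$ use the boxes $\{z:z_A\ge y_A\}$ with $y_A\in\Omega_A$. At even $k$ use the boxes $\{z:z_B\le y_B\}$ with $y_B\in\Omega_B$. Define $\psi_k$, $C_k$ and $c_k$ as before, from the new steps 2 and 3. We claim (1) with $\pi(0_B)$ in place of $\pi(\hat0)$.

For $k=0$ both sides vanish if $y_B\ne0_B$, and otherwise both equal $\pi(z)/\pi(0_B)$. For $k\ge1$, let $x$ range over the states which agree with $z$ outside the updated block. By conditional independence, the corresponding products of intervals partition the unit cube and have volumes proportional to $\pi(x)$. Property (2) holds because $F_A^-$ and $F_B^-$ are decreasing. So (3) applies, with the integrals taken over these products.

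The initial box contains every state, so a loop accepts and returns $z$ with probability $\pi(z)\widetilde P^N(0_A,0_B)/\pi(0_B)$. The last backwards update alone shows that $\widetilde P^N(0_A,0_B)\ge\prod_{i\in B}F_i(0|0_A)>0$. We conclude as in (4). $\square$

## 4 Monotone systems

Now let $\Omega$ be a finite partially ordered set with least element $\hat0$ and greatest element $\hat1$. Let $P$ be an irreducible aperiodic transition matrix with stationary distribution $\pi$, and put $\widetilde P(z,x)=\pi(x)P(x,z)/\pi(z)$. Suppose that for each pair $z\le y$ we have a coupling $K_{z,y}(x,y')$ of $\widetilde P(z,\cdot)$ and $\widetilde P(y,\cdot)$ which is concentrated on $x\le y'$. This is the setting of Fill (1998). Algorithm 1 of MS is the case where $K_{z,y}$ is the joint law of the images of $z$ and $y$ under a monotone random map.

**Algorithm 3 (Fill).**

0. Fix $N\ge1$.

1. Run the chain $P$ from $X_0=\hat0$ up to $X_N$.

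2. Put $Y_N=\hat1$. For $k=N,\dots,1$, given $X_k=z$, $X_{k-1}=x$ and $Y_k=y$, choose $Y_{k-1}=y'$ with probability $K_{z,y}(x,y')/\widetilde P(z,x)$.

3. If $Y_0=\hat0$, return $Z=X_N$. Otherwise replace $N$ by $2N$ and go to step 1, using fresh random numbers.

**Proposition 3.** *Under the assumptions of this section, a loop of Algorithm 3 accepts with probability $\widetilde P^N(\hat1,\hat0)/\pi(\hat0)$. Moreover, $T<\infty$ almost surely, $Z\sim\pi$, and $T$ and $Z$ are independent.*

PROOF: For $z\le y$, let $q_k(z,y)$ be the probability that $X_k=z$ and that step 2, started from $Y_k=y$, ends in $\hat0$. The analogue of (1) is

$$q_k(z,y)=\pi(z)\widetilde P^k(y,\hat0)/\pi(\hat0).$$

It holds for $k=0$ as before. If it holds for $k-1$, then, summing over the support of $K_{z,y}$,

$$q_k(z,y)=\sum_{x,y'}q_{k-1}(x,y')\,\frac{P(x,z)}{\widetilde P(z,x)}\,K_{z,y}(x,y')=\frac{\pi(z)}{\pi(\hat0)}\sum_{y'}\widetilde P(y,y')\widetilde P^{k-1}(y',\hat0),$$

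which is the claim for $k$. Taking $k=N$ and $y=\hat1$ gives the acceptance probability and the first formula in (4). The acceptance probability tends to $1$ by the convergence theorem for finite irreducible aperiodic chains, so $T<\infty$ almost surely. $\square$

## 5 Discussion

The induction follows only one state and one bound. It never needs trajectories from all initial states to be defined together. This is why it applies directly in Section 4, where a monotone random map need not exist, a case which Fill *et al.* (2000) handle by a separate variant of their algorithm. The convergence theorem is used only in that section, and only for termination.

Our argument is written for discrete models, and in Sections 2 and 3 it requires $\pi(\hat0)>0$, as does that of MS. It does not replace the theory of Fill *et al.* (2000) for general state spaces. Also, $\delta$ is typically exponentially small in $n$, so the bounds given here establish termination but not efficiency.
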